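# Limits of outer approximations for multilabel predictions with sets of probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

When uncertainty about $m$ labels is a convex set of probabilities, the maximal predictions under the Hamming or the ranking loss can be outer-approximated from label-wise bounds. We ask how much better a polynomial-time method can do in the worst case. Our lower bounds hold for sets with only two extreme points. Unless $\mathrm{NP}=\mathrm{RP}$, for every $\varepsilon>0$, every polynomial-time outer approximation keeps at least a fraction $2^{-m^\varepsilon}$ of the $2^m$ vectors, or of the $m!$ rankings, on some instances where only polynomially many are maximal. Under the randomized exponential time hypothesis, this fraction rises to $m^{-O(1)}$ for vectors and $m^{-O(\log m)}$ for rankings. We also determine where exact local information stops being easy to obtain. The values that maximal vectors give to one label, and the orders that maximal rankings give to two, are easily computed. The same questions for two and three labels respectively are $\Sigma_2^p$-complete, and so is deciding whether a label comes first in some maximal ranking.

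**Keywords:** multilabel, credal sets, maximality, outer approximation, lower bounds

## 1. Introduction

With a single probability distribution, optimal multilabel predictions under the Hamming and ranking losses are obtained by thresholding or sorting the marginals [5]. With a convex set of distributions, or credal set, a cautious predictor returns the maximal alternatives [12], those that no other alternative beats under every distribution of the set. As there are $2^m$ vectors and $m!$ rankings, comparing all of them is not an option.

Destercke [6] showed that $2m$ marginal bounds are enough to build a superset of the maximal set: an incomplete vector for the Hamming loss, and an interval order for the ranking loss. He also observed that the inclusions can be strict. Later work has sought exact procedures. Carranza Alarcón and Destercke [3] obtain the Hamming maximal set from $3^m-1$ lower expectations, and remark that polynomial complexity may be out of reach. Carranza Alarcón and Nguyen [4] reduce the number of comparisons needed for rankings, which remains at least exponential.

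Much room is left between these two extremes. One could test changes of a few labels at a time, solve convex relaxations, or predict relations between labels. One might hope that some such method comes close to the maximal set, at least when that set is small. To our knowledge, no lower bound on such methods was known.

Our main result is that, under standard complexity assumptions, no polynomial-time method does so in the worst case. For the Hamming loss, and assuming the randomized exponential time hypothesis, every such method keeps $2^m/m^{O(1)}$ vectors on some credal sets having only $m^{O(1)}$ maximal ones. No outer approximation can be too large by a factor of more than $2^m$. The worst-case factor of the label-wise approximation can therefore be improved at most polynomially. For rankings, the possible improvement is at most $m^{O(\log m)}$. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, it is at most $2^{m^\varepsilon}$ for both losses. Our second result is that describing the maximal set exactly on two labels (Hamming) or three labels (ranking) is $\Sigma_2^p$-complete, while it is easy with one label fewer.

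Our credal sets have two extreme points, so that maximality is a form of Pareto optimality for two linear objectives. The closest techniques come from that area. Bökler et al. [1] prove that Pareto-optimal paths are hard to enumerate by adding two paths that dominate everything outside a small window. We borrow this idea. The difficulty here is that every vector or ranking is feasible, so whatever is added can be combined freely with what was already there. Nikoleit et al. [10] show that adding knapsack items, with sizes that are powers of two, can shrink a Pareto set by a superpolynomial factor. We need a controlled version of this effect, using only logarithmically many additional labels. Both works concern exact enumeration rather than supersets. Completeness for $\Sigma_2^p$ is known for other knapsack questions, namely bilevel ones [2].

Section 2 gives the background. Section 3 contains the construction on which both results rest. Section 4 derives the result on pairs and triples (Section 4.1), then the bound on outer approximations (Section 4.2).

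## 2. Preliminaries

This section fixes notation and recalls what can be computed easily. Logarithms are in base 2.

### 2.1. Predictions with probability sets

The labels are $\lambda_1,\dots,\lambda_m$, an observation is a vector $y\in\{0,1\}^m$, and $\mathscr P$ is a closed convex set of distributions of $y$.

For the Hamming loss, the alternatives are $\mathscr A=\{0,1\}^m$, and $\ell_H(a,y)$ is the fraction of indices with $a_i\ne y_i$. For the ranking loss, $\mathscr A$ is the set $\Pi_m$ of permutations of $(0,\dots,m-1)$, where $a_i$ is the number of labels ranked below $\lambda_i$. The loss $\ell_R(a,y)$ counts the pairs $(i,j)$ with $y_i>y_j$ and $a_i<a_j$.

Write $\underline{\mathbb E}=\min_{P\in\mathscr P}\mathbb E_P$, and $\underline P$ for the lower probability. An alternative $a$ *dominates* $a'$ if $\underline{\mathbb E}(\ell(a',\cdot)-\ell(a,\cdot))>0$. The *maximal set* $\hat A$ consists of the undominated alternatives. It contains every alternative that is optimal for some $P\in\mathscr P$. The following identity is known [3, 4].

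**Lemma 1.** *With $\kappa=2/m$ for the Hamming loss and $\kappa=1$ for the ranking loss,*
$$\mathbb E_P\big(\ell(a',\cdot)-\ell(a,\cdot)\big)=\kappa\sum_{i}(a_i-a'_i)\big(P(y_i=1)-\tfrac12\big).$$

*Proof.* We have $m\,\ell_H(a,y)=\sum_i y_i-\sum_i a_i(2y_i-1)$. If $y$ has $r$ relevant labels and $a$ is a ranking, then $\sum_i a_iy_i=\binom r2+r(m-r)-\ell_R(a,y)$. Finally, $\sum_i(a_i-a'_i)=0$ for two rankings. □

### 2.2. What marginal information gives exactly

The approximation $\hat Y^*$ of [6] predicts 1 for $\lambda_j$ if $\underline P(y_j=1)>1/2$, predicts 0 if $\underline P(y_j=0)>1/2$, and abstains otherwise. The next statement is an elementary complement to the arguments of [6].

**Proposition 1.** *For the Hamming loss, $\hat Y^*$ is the smallest incomplete vector containing $\hat A$. For the ranking loss, all maximal rankings put $\lambda_i$ above $\lambda_j$ if and only if $\underline{\mathbb E}(y_i-y_j)>0$.*

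*Proof.* If $\underline P(y_j=1)>1/2$, changing $a_j$ from 0 to 1 gives a dominating vector by Lemma 1. Otherwise some $P\in\mathscr P$ has $P(y_j=1)\le1/2$, and some vector optimal for $P$ has $a_j=0$. The other value is symmetric.

If $\underline{\mathbb E}(y_i-y_j)>0$, a ranking with $a_i<a_j$ is dominated by the one that exchanges the two labels. Otherwise some $P$ has $P(y_j=1)\ge P(y_i=1)$, and some ranking optimal for $P$ has $a_i<a_j$. □

### 2.3. Credal sets with two extreme points

A *segment* is the convex hull of two distributions $P_1,P_2$, each with independent labels. It is specified by their $2m$ marginals, which are rational numbers written in binary.

For $u,u'\in\mathbb R^2$, we write $u>u'$ if both coordinates of $u$ are strictly larger, and $\|u\|$ for the maximum norm. Given a map $v$ from a finite set to $\mathbb R^2$, a point $c$ is *$v$-maximal* if no $c'$ has $v(c')>v(c)$. A *block product* is a Cartesian product whose factors are bits $\{0,1\}$ or sets $\Pi_j$.

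**Lemma 2.** *Let $C$ be a block product and $v:C\to\mathbb Q^2$ an affine map. The following segments can be computed in polynomial time.*

1. *If all blocks are bits: a segment with one label per bit, whose Hamming maximal vectors are the $v$-maximal points.*
2. *In general: a segment with two labels per bit and $j$ labels per block $\Pi_j$, whose maximal rankings are those that stack the blocks in a prescribed order and arrange the labels within blocks according to a $v$-maximal point.*

*Proof.* Attach a vector $v_i\in\mathbb Q^2$ to each label, and set
$$\big(P_1(y_i=1),P_2(y_i=1)\big)=(\tfrac12,\tfrac12)+\delta v_i$$
for a small enough $\delta>0$. By Lemma 1, $a$ dominates $a'$ exactly when $\sum_ia_iv_i>\sum_ia'_iv_i$. Taking for $v_i$ the coefficients of $v$ proves the first claim.

For the second, view a bit $c$ as $(c,1-c)\in\Pi_2$, with coefficient zero on the second label. Add $r\Omega(1,1)$ to the vector of each label in the $r$th block from the bottom, where $\Omega>2\max_i\|v_i\|$. A ranking that does not stack the blocks in this order is dominated through a single exchange. On the other rankings, $\sum_i a_iv_i$ equals $v$ up to a constant. The claim follows, since a dominated ranking is dominated by a maximal one. □

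## 3. Confining the maximal set

We show here how a few additional bits confine the maximal set to a region of our choice, apart from a small family of exceptions. The basic mechanism is the following.

**Example 1.** Take four bits with vectors $(-100-3i,\,100+i)$, $i=1,\dots,4$. A point with $f$ ones, whose indices sum to $h$, has value $f\cdot(-100,100)+h\cdot(-3,1)$. Since $0\le h\le10$, all 16 points are maximal.

Now add a fifth bit with vector $(2,-2)$. The 16 points where it is 0 remain maximal. If it is 1 and the first four bits contain a 0 followed by a 1, then exchanging these two and resetting the fifth bit gains $(1,1)$. So when the fifth bit is set, only the patterns $1\cdots10\cdots0$ can survive.

A *grading* of a block product $C$ is a pair of affine maps $f,h:C\to\mathbb N$ with integer coefficients, called *level* and *height*. We require that $\min f=0$, and that $f$ attains its minimum and its maximum at a single point each. A point is *lowest* if it has minimal height among the points of its level. In particular, the two points of extreme level are lowest.

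Graded block products can be multiplied, by adding their levels and their heights. Each component of a lowest point is then lowest in its own factor.

**Proposition 2.** *Let $C$ be a block product with a grading $f,h:C\to\{0,\dots,n\}$, where $n\ge2$. Let $F\subseteq C$ be defined by $f(c)=k$ and $h(c)=k'$, with $0\le k,k'\le n$, together with any system of linear equations with integer coefficients. Let $\varphi:C\to\mathbb Q^2$ be affine. One can compute in polynomial time an affine map $v:C\times\{0,1\}^g\to\mathbb Q^2$, with $g=O(\log n)$, such that:*

1. *for $c\in F$, the point $(c,0)$ is $v$-maximal if and only if $c$ is $\varphi$-maximal in $F$;*
2. *if $(c,w)$ is $v$-maximal and lies outside $F\times\{0\}$, then $c$ is lowest.*

Note that $g$ depends neither on the equations nor on $\varphi$. In the proof, every nonempty selection of auxiliary bits acts like the fifth bit of Example 1. Two special selections serve to dominate the points outside $F$. They overlap, which prevents them from being combined to dominate $F$ as well.

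*Proof.* **Step 1: normalization.** Let $2^r$ be the least power of two above $n$. Append to $C$ bits with level coefficients $1,2,\dots,2^{r-1}$ and height coefficients 0, and add equations setting them to 0. These bits count among the $g$ additional ones. The level now takes every integer value up to its maximum, which lies between $n$ and $3n$. Lowest points of the enlarged product have a lowest component in $C$. After renaming, we may thus assume that $f$ maps onto $\{0,\dots,n\}$. Let $c_\bot$ and $c_\top$ be the points of levels $0$ and $n$.

By weighting the equations with powers of a large integer, merge them into a single equation $\psi(c)=0$, with $\psi$ affine and integer-valued. Choose an integer $U\ge4$ with $|\psi|\le U/4$ on $C$, and put
$$\eta=U(h-k')+\psi,\qquad D=U(n+1).$$
Then $F=\{c: f(c)=k,\ \eta(c)=0\}$. The values of $\eta$, and their differences, are integers of absolute value at most $D-1$. Finally, rescale $\varphi$ so that $\|\varphi\|<1/4$ on $C$.

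**Step 2: values on $C$.** Put $\rho=6(n+1)$ and $\sigma=\rho D$. Let $Z$ be the least power of two above $n$, so that $Z\ge4$. Let $L$ be the least power of two with $L\ge10^4\rho Z$, and put $Q=LD\ge10^4Z\sigma$. Define
$$e=(-3Q,3Q),\qquad \alpha=(-2D,D),\qquad \mu=L\alpha=(-2Q,Q),$$
$$\beta=-e+(\sigma,\sigma),\qquad \gamma=e+(\sigma,\sigma).$$
The value of $c\in C$ is
$$v_0(c)=(f(c)-k)\,e+\omega(c),\qquad\text{where }\ \omega(c)=\eta(c)\,(-\rho,1)+\varphi(c).$$
For all $c,c'$ we have
$$\|\omega(c)\|<\sigma-1,\qquad\|\omega(c)-\omega(c')\|<\sigma. \tag{1}$$

We claim that if $c$ is not lowest, then
$$\text{for each }\xi\in\{\alpha,\beta,\gamma\}\text{ there is }c'\in C\text{ with }v_0(c')+\xi>v_0(c). \tag{2}$$
For $\alpha$, take $c'$ of the same level and smaller height. Then $d=\eta(c)-\eta(c')$ lies in $[U/2,D-1]$, and
$$v_0(c')+\alpha-v_0(c)=(\rho d-2D,\ D-d)+\varphi(c')-\varphi(c)>0,$$
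because $\rho d\ge3D$. For $\beta$ and $\gamma$, note that $0<f(c)<n$. Take $c'$ of level $f(c)+1$ and $f(c)-1$ respectively, and use (1).

**Step 3: the auxiliary bits.** Each auxiliary bit carries a vector, called an *item*. The value $v(c,w)$ is $v_0(c)$ plus the items selected by $w$.

The first items form three *counters*. They are $-2^i\alpha$ for $1\le2^i<L$, and $-2^i\beta$, $-2^i\gamma$ for $1\le2^i<Z$. They contribute
$$-j_\alpha\alpha-j_\beta\beta-j_\gamma\gamma$$
for arbitrary integers $0\le j_\alpha<L$ and $0\le j_\beta,j_\gamma<Z$.

The other 22 items form two *chains*. Put
$$R^-=n-k+Z-1,\qquad R^+=k+Z-1,\qquad K=R^-+R^++3,\qquad J=2K+3+R^-.$$
Since $n<Z$, we have $4\le K+1\le4Z$ and $9\le J<9Z$.

- The chain $p_1,\dots,p_9$ has successive differences $\beta,\beta,\mu,\mu$, followed by four differences $j\beta$, with integers $1\le j\le Z$ that sum to $K+1$.
- The chain $q_1,\dots,q_{13}$ has successive differences $\beta,\mu,\mu$, followed by nine differences $j\gamma$, with integers $1\le j\le Z$ that sum to $J$.

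We fix the positions of the chains by requiring
$$v_0(c_\top)+q_1+p_1+p_2-(Z-1)\beta=u^-:=(\sigma,-\tfrac12), \tag{3}$$
$$v_0(c_\bot)+q_2+p_2+p_3+p_4-(Z-1)\gamma-(L-1)\alpha=u^+:=(-\tfrac12,\sigma). \tag{4}$$
These conditions read
$$q_1+2p_3=u^--v_0(c_\top)+(Z+2)\beta,\qquad q_1+3p_3=u^+-v_0(c_\bot)+(Z-1)\gamma-\alpha,$$
and so have a unique solution. By (1), the right-hand sides are within $2Z\sigma$ of $-(R^-+3)e$ and of $R^+e$ respectively. Hence $\|p_3-Ke\|\le4Z\sigma$ and $\|q_1+Je\|\le10Z\sigma$.

It follows that each chain item is within $19Z\sigma$ of a point $Xe+Y\mu$ with integers $X,Y$. The first ones are given below, and all the others have $Y=2$.

| | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $q_1$ | $q_2$ | $q_3$ |
|---|---|---|---|---|---|---|---|
| $X$ | $K+2$ | $K+1$ | $K$ | $K$ | $-J$ | $-J-1$ | $-J-1$ |
| $Y$ | 0 | 0 | 0 | 1 | 0 | 0 | 1 |

The last items $p_9$ and $q_{13}$ have $X=-1$. As $2\mu-e=(-Q,-Q)$, both of their coordinates are negative. In total there are $\log L+2\log Z+22=O(\log n)$ items, all computable in polynomial time.

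**Step 4: if $w\ne0$ and $c$ is not lowest, then $(c,w)$ is not maximal.** By (2), it is enough to change $w$ so that its contribution increases by exactly $\alpha$, $\beta$ or $\gamma$.

If some counter is positive, decrease it by one. Otherwise all counters are zero and some chain has a selected item. Consider the last selected item of that chain. If it is $p_9$ or $q_{13}$, dropping it already improves both coordinates. If not, replace it by its successor. This adds $j\xi$ for some $\xi\in\{\alpha,\beta,\gamma\}$, where $j-1$ is within the range of the counter $j_\xi$. Setting $j_\xi=j-1$ makes the total change equal to $\xi$.

**Step 5: if $c\notin F$, then $(c,0)$ is not maximal.** Decreasing a counter in (3) or (4) shows that $u^-+j\beta$ and $u^++j\gamma$ are values of $v$ for $0\le j<Z$.

- If $f(c)=k-j$ with $j\ge1$, then $u^-+j\beta>v_0(c)$ by (1).
- If $f(c)=k+j$ with $j\ge1$, then $u^++j\gamma>v_0(c)$ by (1).
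- If $f(c)=k$ and $\eta(c)\le-1$, the second coordinate of $v_0(c)=\omega(c)$ is below $-3/4$, so $u^->v_0(c)$.
- If $f(c)=k$ and $\eta(c)\ge1$, its first coordinate is below $-3/4$, so $u^+>v_0(c)$.

Steps 4 and 5 prove the second claim.

**Step 6: if $v(c,w)>(-\frac14,-\frac14)$, then $(c,w)\in F\times\{0\}$.** Let $X'$ and $Y'$ be the sums of $X$ and $Y$ over the selected chain items, and put
$$\bar X=f(c)-k+j_\beta-j_\gamma+X',\qquad \bar Y=Y'-j_\alpha/L.$$
Then
$$\|v(c,w)-\bar Xe-\bar Y\mu\|\le(22\cdot19+3)Z\sigma<Q/20-1/4.$$
The hypothesis on the two coordinates therefore gives
$$3\bar X+2\bar Y<1/20,\qquad 3\bar X+\bar Y>-1/20.$$
Subtracting yields $\bar Y<1/10$, so $Y'\le1$. Since also $\bar Y>-1$, we get $-3/20<3\bar X<41/20$, and the integer $\bar X$ is 0.

Consequently, only chain items from the table can be selected, $p_4$ and $q_3$ are not both selected, and
$$X'=k-f(c)-j_\beta+j_\gamma\in[-R^-,R^+]. \tag{5}$$
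Suppose that some chain item is selected. There are four cases.

**I.** No $q_i$ is selected. Then $X'\ge K>R^+$, contradicting (5).

**II.** At least two $q_i$ are selected. Then $X'\le-2J-1+4K+3=-2R^--4$, contradicting (5).

**III.** One $q_i$ and at most two $p_i$ are selected. Then $X'\le-J+2K+3=-R^-$. By (5) equality holds, which forces the selection $\{q_1,p_1,p_2\}$, $c=c_\top$, $j_\beta=Z-1$ and $j_\gamma=0$. By (3), the value is $u^--j_\alpha\alpha$. Its second coordinate is at most $-1/2$, a contradiction.

**IV.** One $q_i$ and at least three $p_i$ are selected. Then $X'\ge-J-1+3K+1=R^+$. By (5) equality holds, which forces the selection $\{q_2,p_2,p_3,p_4\}$, $c=c_\bot$, $j_\beta=0$ and $j_\gamma=Z-1$. By (4), the value is $u^++(L-1-j_\alpha)\alpha$. Its first coordinate is at most $-1/2$, a contradiction.

So no chain item is selected. As $\bar X=0$, the value is $\omega(c)-j_\alpha\alpha-(j_\beta+j_\gamma)(\sigma,\sigma)$. The second coordinate of $\omega(c)$ is below $D-3/4$, and any positive counter lowers it by at least $D$. Hence all counters are zero and $f(c)=k$. By the last two cases of Step 5, $\eta(c)=0$. This completes Step 6.

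Finally, for $c\in F$ we have $v(c,0)=\varphi(c)>(-\frac14,-\frac14)$. By Step 6, only points of $F\times\{0\}$ can have a larger value. This proves the first claim. □

## 4. Limits of efficient predictions

Both applications use the same encoding of a 3-CNF formula $\Psi$. Its *size* $t$ is its number of variables plus its number of clauses.

Introduce a Boolean unknown $s$. For each clause, introduce three more Boolean unknowns, and require that the number of true literals in the clause equal $s$ plus their sum. With $s=0$, every assignment of the variables extends to a solution of this linear system. With $s=1$, exactly the satisfying assignments do.

List all the unknowns as $z_1=s,z_2,\dots,z_\nu$, where $\nu=O(t)$. Let $C_\Psi=\{0,1\}^{4\nu}$, with level $\sum_ic_i$ and height $\sum_i i\,c_i$. Its lowest points are the $4\nu+1$ patterns $1\cdots10\cdots0$. Encode a solution $z$ by
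$$(c_{4j-3},c_{4j-2},c_{4j-1},c_{4j})=(z_j,\,1-z_j,\,1-z_j,\,z_j).$$
The set $F_\Psi$ of encoded solutions is defined by linear equations. All its points have level $2\nu$ and height $\sum_{j=1}^\nu(8j-3)$.

### 4.1. Pairs and triples of labels

Proposition 1 describes the maximal set exactly on each label for the Hamming loss, and on each pair of labels for the ranking loss. The natural next step would be to add one label. The following result shows that this is $\Sigma_2^p$-complete.

**Proposition 3.** *For segments, each of the following problems is $\Sigma_2^p$-complete.*

1. *Under the Hamming loss, does some maximal vector take given values on two given labels?*
2. *Under the ranking loss, does some maximal ranking put three given labels in a given order?*
3. *Under the ranking loss, does some maximal ranking put a given label first?*

*Proof.* Dominance between two alternatives can be tested in polynomial time, so the problems are in $\Sigma_2^p$. For hardness, we use the following $\Sigma_2^p$-complete problem [11, 13]: given a 3-CNF formula $\Psi(x,x')$, is there an $x$ for which $\Psi(x,\cdot)$ is unsatisfiable?

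Let $\tau(x)=\sum_j2^jx_j$, and put $\varphi=(s+2\tau(x),\ s-2\tau(x))$. One point of $F_\Psi$ has a larger value than another exactly when both have the same $x$, the first has $s=1$ and the second has $s=0$. The answer is therefore positive if and only if some $\varphi$-maximal point of $F_\Psi$ has $s=0$.

For the Hamming loss, apply Proposition 2 to $C_\Psi$, $F_\Psi$ and $\varphi$, then apply Lemma 2. Ask for a maximal vector with $(c_1,c_2)=(0,1)$. No lowest point has this pattern, and on $F_\Psi$ it means $s=0$.

For the ranking loss, append two blocks $\Pi_3$, each with level $\pi_2+2\pi_3-1$ and height $\pi_2$:

| $\pi$ | $(2,1,0)$ | $(1,2,0)$ | $(2,0,1)$ | $(0,2,1)$ | $(1,0,2)$ | $(0,1,2)$ |
|---|---|---|---|---|---|---|
| level | 0 | 1 | 1 | 3 | 3 | 4 |
| height | 1 | 2 | 0 | 2 | 0 | 1 |

No lowest point has $\pi_2=2$. Let $\theta=(1,2,0)$ and $\theta'=(2,0,1)$. Require the first new block to equal $\theta+s(\theta'-\theta)$ and the second to equal $\theta'+s(\theta-\theta')$. The total level and height do not depend on $s$, so Proposition 2 applies. In Lemma 2, place the first new block at the top.

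The three following statements are then equivalent: some maximal ranking orders this block as $\theta$; some maximal ranking puts the second label of this block first; some $\varphi$-maximal point of $F_\Psi$ has $s=0$. □

### 4.2. The size of outer approximations

Proposition 3 does not exclude a good approximation. To cover all candidates at once, we put no restriction on the form of the prediction.

An *efficient outer approximation* $\mathscr O$ is a deterministic polynomial-time algorithm that receives a segment $\mathscr P$ and an alternative $a$, and accepts whenever $a$ is maximal. We write $\mathscr O(\mathscr P)$ for the set of accepted alternatives. This includes the two approximations of [6]. It also includes any polynomial-time method that describes a superset of $\hat A$ by a partial order, a list of constraints or a Boolean circuit.

We use the *randomized exponential time hypothesis* in the following form: for some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of size $t$ in time $O(2^{\delta t})$. By the sparsification lemma [7], this is equivalent to the usual form, which counts only variables.

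**Proposition 4.** *There is an absolute constant $b$ such that the following holds for either loss and every efficient outer approximation $\mathscr O$. In each of the two cases below, for infinitely many $m$, some segment $\mathscr P$ on $m$ labels satisfies*
$$|\hat A|\le m^b\qquad\text{and}\qquad|\mathscr O(\mathscr P)|\ge|\mathscr A|/\Gamma(m).$$

1. *$\mathrm{NP}\ne\mathrm{RP}$, and $\Gamma(m)=2^{m^\varepsilon}$ for any fixed $\varepsilon>0$.*
2. *The randomized exponential time hypothesis holds, and $\Gamma(m)=m^B$ for the Hamming loss, $\Gamma(m)=m^{B\log m}$ for the ranking loss, where $B$ is a suitable constant depending on $\mathscr O$.*

We first need a reduction in which a single satisfying assignment eliminates a very large family of otherwise maximal alternatives.

**Lemma 3.** *There is an absolute constant $b$ with the following property, for either loss. Given a 3-CNF formula $\Psi$ of size $t$ and an integer $N\ge\max(t,3)$, a randomized algorithm running in time polynomial in $N$ produces a segment $\mathscr P$ on $m\ge N$ labels, a description of a set $G\subseteq\mathscr A$, and an alternative $a$ that is uniform on $G$ given $(\mathscr P,G)$. Moreover:*

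1. *if $\Psi$ is unsatisfiable, then $G\subseteq\hat A$;*
2. *if $\Psi$ is satisfiable, then with probability at least $1/2$ we have $|\hat A|\le N^b$ and $|G|\ge|\mathscr A|/\Delta$.*

*Here $\Delta=(2^tN)^b$ for the Hamming loss and $\Delta=N^{b(t+\log N)}$ for the ranking loss.*

*Proof.* **A large block with few lowest points.** For the Hamming loss, let $C_0=\{0,1\}^N$, with level $f_0(\pi)=\sum_i\pi_i$ and height $h_0(\pi)=\sum_i i\,\pi_i$. It has $N+1$ lowest points.

For the ranking loss, let $C_0=\Pi_N$. Its level $f_0(\pi)$ is $\sum_i i\,\pi_i$ minus the minimum of this sum. There are at most $N^3$ levels, and the extreme ones are attained once each by the rearrangement inequality. The height is $h_0(\pi)=\sum_i\zeta_i\pi_i$, with independent weights $\zeta_i$ uniform on $\{1,\dots,4N^5\}$.

We bound the number of lowest points by the isolation argument of [8, 9]. Fix a level and all weights except $\zeta_i$. The minimal height on this level is a concave piecewise linear function of $\zeta_i$, with slopes in $\{0,\dots,N-1\}$, so it has fewer than $N$ breakpoints. Two lowest points of the level can differ in coordinate $i$ only if $\zeta_i$ is a breakpoint. Summing over coordinates and levels, some level has two lowest points with probability at most $N^3\cdot N\cdot N/(4N^5)=1/4$.

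For both losses, $C_0$ thus has at most $N^3$ lowest points with probability at least $3/4$.

**A large class.** Let $\pi_\bot$ be the point of level 0. Draw $\pi^*$ uniformly from $C_0\setminus\{\pi_\bot\}$, and let $G_0$ be the set of points with the same level and height as $\pi^*$. Given the weights and $G_0$, the point $\pi^*$ is uniform on $G_0$. The number of possible (level, height) pairs is at most some $S=N^{O(1)}$. Hence, with probability at least $3/4$,
$$|G_0|\ge\frac{|C_0|-1}{4S}\ge\frac{|C_0|}{8S}. \tag{6}$$

**The segment.** Let $C=C_\Psi\times\{0,1\}\times C_0$. The middle bit has level coefficient $f_0(\pi^*)\ge1$ and height coefficient $h_0(\pi^*)-h_0(\pi_\bot)$. Add a constant to the height if needed to keep it nonnegative. This gives a grading of $C$ with values bounded by $N^{O(1)}$.

Fix a solution $z^0$ of the system of $\Psi$ with $s=0$, and let $c^0$ be its encoding. Define $F$ by three requirements: the first component is in $F_\Psi$, the middle bit equals $s$, and the level and height are those of $(c^0,0,\pi^*)$. For $s=0$, the last component then ranges over $G_0$. For $s=1$, it equals $\pi_\bot$.

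Put $\varphi=(\tau,\tau)$, where now
$$\tau=2^{\nu+1}s-\sum_{j=2}^\nu2^j\,|z_j-z^0_j|.$$
This function is affine and injective in the Boolean vector $z$. It is positive exactly when $s=1$, and among solutions with $s=0$ it is largest at $z^0$.

Proposition 2 and Lemma 2 give a segment $\mathscr P$, with $g=O(\log N)$ and $m-N=O(t+\log N)$. It depends on $\pi^*$ only through $G_0$. Let $G$ be the set of alternatives corresponding to the points $((c^0,0,\pi),0)$ with $\pi\in G_0$, and let $a$ be the one with $\pi=\pi^*$.

**The two cases.** If $\Psi$ is unsatisfiable, all points $(c^0,0,\pi)$ with $\pi\in G_0$ are $\varphi$-maximal in $F$. Hence $G\subseteq\hat A$.

If $\Psi$ is satisfiable, $F$ has exactly one $\varphi$-maximal point. With probability at least $1/2$, $C_0$ has at most $N^3$ lowest points and (6) holds. Proposition 2 then gives
$$|\hat A|\le1+(4\nu+1)\cdot2\cdot N^3\cdot2^g=N^{O(1)}.$$
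By (6), $|\mathscr A|/|G|$ is at most $8S\,2^{m-N}$ for the Hamming loss. For the ranking loss it is at most $8S\,m!/N!\le8S\,m^{m-N}$, with $m=O(N)$. All the implied constants are absolute, so a large enough $b$ works. □

*Proof of Proposition 4.* Suppose that the conclusion fails for $\Gamma$. Then, for all large $m$, every segment with $|\hat A|\le m^b$ has $|\mathscr O(\mathscr P)|<|\mathscr A|/\Gamma(m)$.

Given $\Psi$, apply Lemma 3 and answer "satisfiable" if and only if $\mathscr O$ rejects $a$. This test takes time $O(N^d)$, for some $d$ that depends only on $\mathscr O$. It never errs on unsatisfiable formulas.

Suppose that $\Psi$ is satisfiable, that $N$ is large and that $\Gamma(N)\ge2\Delta$. With probability at least $1/2$, the set $\mathscr O(\mathscr P)$ contains at most half of $G$. The test is then correct with probability at least $1/4$ overall, which a constant number of repetitions amplifies. (Uniform draws can be made by rejection sampling, answering "unsatisfiable" in the exponentially unlikely event that sampling fails.)

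It remains to choose $N$. In the first case we may assume $\varepsilon\le1$, and we take $N=t^{\lceil2/\varepsilon\rceil}$. For large $t$,
$$\log\Delta\le b\,(N^{\varepsilon/2}+\log N)\log N\le N^\varepsilon-1.$$
The test runs in time polynomial in $t$, so $\mathrm{NP}=\mathrm{RP}$.

In the second case, let $\delta$ be the constant of the hypothesis, and choose $B=b(d/\delta+1)+1$. Take $N=\lceil2^{\delta t/d}\rceil$, which exceeds $t$ for large $t$. Then $t\le(d/\delta)\log N$, so $\Gamma(N)\ge2\Delta$ for both losses. The test runs in time $O(2^{\delta t})$, contradicting the hypothesis. □

### 4.3. Discussion about the scope of the results

The lower bounds carry over to any class of credal sets whose representation can encode segments in polynomial time. They do not come from the cost of inference: on a segment, the lower expectation of a loss difference is the minimum of two explicit sums.

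They are, however, worst-case statements. They do not apply to binary relevance models with separately varying marginal intervals, for which $\hat Y^*$ is exact [3]. They also need finely specified marginals. If the marginals of a segment have a common denominator $W$, the usual knapsack dynamic program tests Hamming maximality in time polynomial in $m$ and $W$.

Finally, the difficulty is specific to maximality. If one keeps only the alternatives that are optimal for some $P\in\mathscr P$ (E-admissibility), each question of Proposition 3 amounts to checking whether the segment meets a system of linear inequalities on the marginals.

## 5. Conclusions

Label-wise approximations can be much larger than the maximal set. We have shown that, under standard complexity assumptions, every polynomial-time outer approximation shares this defect, even for credal sets with two extreme points and polynomially many maximal alternatives. Under the randomized exponential time hypothesis, the worst-case factor of the approximations of [6] can be improved at most polynomially for the Hamming loss, and at most quasi-polynomially for the ranking loss. Exact local descriptions become $\Sigma_2^p$-complete as soon as they involve two labels for vectors, or three labels for rankings.

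Two quantitative questions remain open. We do not know whether the exponent $B$ of Proposition 4 must depend on the method. Nor do we know whether the factor $m^{B\log m}$ for rankings can be made polynomial.
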